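# Apple Tasting with a Basket

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the apple tasting model of Helmbold, Littlestone and Long, the learner is told the label of an instance only if it accepts it, and it must accept or reject each instance before the next arrives. We ask what is gained by relaxing the second rule. Our learner has a basket, so that

- *it may keep up to $m$ undecided instances, for as long as it likes,*
- *it may decide them in any order, and*
- *it still learns nothing from an instance that it rejects.*

Two transformations relate this model to a deterministic model with full feedback, in which each member of a small group of instances is predicted from the labels of the others. They determine the optimal mistake bound on $T\ge m\ln m$ instances to within an absolute constant factor, for every function class. We deduce that the long-run mistake rate of every class is $0$, $\Theta(1/m)$, $\Theta(1/\sqrt m)$ or $\Theta(1)$, and we identify the combinatorial parameters that decide which. We also give tight bounds for unions of intervals, conjunctions and disjunctions of thresholds, rectangles and halfspaces.

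## 1 Introduction

Imagine sorting apples as they come down a conveyor. Tasting a bad apple is a mistake, throwing out a good one is a mistake, and only tasting reveals which kind an apple is. Helmbold, Littlestone and Long [HLL00] introduced this problem, stipulating in their first paragraph that each apple be settled before the next is seen. A real sorter would put doubtful apples aside, since a later apple may be a better one to taste. We give the learner a basket that holds $m$ apples and ask how its mistakes depend on $m$.

The two extremes have been studied. For $m=1$, [HLL00] reduce the problem, up to a constant factor, to trading false positives against false negatives in the standard on-line model. Raman, Subedi, Raman and Tewari [RSRT24] show that the optimal bound on $T$ apples is $\Theta(1)$, $\Theta(\sqrt T)$ or $\Theta(T)$. Chase and Mehalel [CM24] treat deterministic learners.

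The case $m=T$ is the self-directed apple tasting of Devale, Phillips and Ramaswami [DPR26], a relative of self-directed learning [GS94] and auditing [SSS13]. Allowing the adversary to choose labels adaptively, they find four regimes: bounded, unbounded but $O(\log T)$, $\tilde\Theta(\sqrt T)$, and linear. Bounded reordering buffers are familiar in on-line scheduling [RSW02], but we know of no work on apple tasting with $1<m<T$.

Three informal examples show what can happen.

- *Thresholds on $[0,1]$.* Without a basket these cost $\Theta(T)$ mistakes. With one, the learner fills the basket, tastes from the good end until it meets a bad apple, and throws out the rest. This costs about $T/m$.
- *Intervals.* The learner must first locate the interval, which costs about $\sqrt T$. It can then work outward from the known good points. The total is about $\sqrt T+T/m$.
- *Quadrants in the plane.* The adversary places about $\sqrt m$ points on an antidiagonal and repeats each a large constant times $\sqrt m$ times. The hidden quadrant contains at most one of them, and searching for it or giving up on it costs about $\sqrt m$. The corner of the quadrant is then confined to a small square, where the adversary starts again. The total is about $T/\sqrt m$.

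Intervals and quadrants both cost $\Theta(T)$ when $m=1$, and both cost $\Theta(\sqrt T)$ when $m=T$. So the known results at the two ends cannot tell them apart. Yet intervals reach the $\sqrt T$ bound with a basket of size $\sqrt T$, while quadrants need a basket that holds a constant fraction of all the apples.

We prove that nothing lies between these two behaviors. The dividing parameter is the *branching number* $\beta$, the size of the largest search for a single good point that the adversary can pose over and over. The long-run mistake rate is within an absolute constant factor of $\beta/m$ once $m\ge\beta^2$. It is $\Theta(1/\sqrt m)$ when $\beta$ is infinite and the VC-dimension is finite (Theorem 12). As a function of both $m$ and $T$, the optimal bound of every class takes one of six forms (Theorem 13).

These results come from two transformations, which play the roles of STtoAP and APtoST in [HLL00]. The place of the standard model is taken by a *leave-one-out model*. In each round the learner receives $n$ instances and predicts each one from the true labels of the others. With $n=1$ this is the standard model, and a single round is the one-inclusion problem of [HLW94]. Theorem 10 shows that a basket of size $m$ corresponds to this model with false negatives weighted by $m/n$, where $n$ is roughly the number of mistakes per basketful. The theorem covers finite and infinite classes, and its constants are absolute.

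The main obstacle is that good apples clog the basket. A random sample lets the learner throw out a constant fraction of the bad apples, but when these are scarce that frees almost no room. Repeating until none are left would lose a factor of $\log m$. We avoid this loss with a step that picks out a constant fraction of the basket to taste while meeting few bad apples.

Section 2 defines the models. Section 3 gives the two transformations, and Section 4 derives the general bounds. Section 5 treats specific classes, with the results collected in Table 1.

## 2 Preliminaries

Let $\mathcal F$ be a class of at least two functions from a set $X$ to $\{0,1\}$, and let $d$ be its VC-dimension. As in [HLL00], the adversary fixes a hidden function $f\in\mathcal F$ and a sequence $\sigma\in X^T$ in advance. An *apple* is a position in $\sigma$, so different apples may carry the same instance. An apple is *good* if $f$ is 1 on its instance and *bad* otherwise. We place no limits on computation.

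A *basket algorithm* of capacity $m$ knows $T$ and may be randomized. It repeatedly makes one of three moves, until every apple has been decided:

- take the next apple into the basket and see its instance, provided the basket holds fewer than $m$ apples;
- accept an apple in the basket, which removes it and reveals its label at once;
- reject an apple in the basket, which removes it and reveals nothing.

Let $\mathrm{AL}(A,\mathcal F,T)$ be the supremum, over $f$ and $\sigma$, of the expected number of bad apples accepted plus good apples rejected by $A$. Let $\mathrm{ALC}_m(\mathcal F,T)$ be its infimum over algorithms of capacity $m$. Then $\mathrm{ALC}=\mathrm{ALC}_1$ is the quantity studied in [HLL00]. We write $\mathrm{SD}(\mathcal F,T)=\mathrm{ALC}_T(\mathcal F,T)$ for the self-directed case.

We next define the leave-one-out model. A *rule* for a tuple $z$ of instances specifies, for each position, a prediction that is a function of the labels at the other positions. Given the true labels, let FP and FN count its false positive and false negative predictions. For a positive integer weight $r$, the *cost* is $\mathrm{FP}+r\,\mathrm{FN}$.

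A *leave-one-out algorithm* is deterministic. In each round it receives a tuple, chooses a rule, and is then told all the labels. For a nonempty $V\subseteq\mathcal F$, define

$$\Lambda_{n,r}(V)=\min_B\ \sup\ \Bigl(\text{total cost of }B-\frac{nR}{200}\Bigr).$$

The supremum is over hidden functions in $V$ and sequences of $R\ge0$ rounds with at most $n$ instances each. Thus the algorithm has an allowance of $n/200$ per round, and $\Lambda_{n,r}$ is the most by which it can be made to overspend. Finite values of the supremum are nonnegative multiples of $1/200$, so the minimum is attained. It is nondecreasing in $V$ and in $r$.

We use two known results.

**Lemma 1 ([HLL00, Corollary 2])** *If a deterministic standard model algorithm for $\mathcal F$ makes at most $M_+$ false positive and $M_-$ false negative mistakes, then $\mathrm{ALC}(\mathcal F,T)\le M_++2\sqrt{TM_-}$.*

It is stated there for finite $X$, but its proof concerns one fixed sequence and does not use finiteness.

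**Lemma 2 ([HLW94])** *Every tuple has a rule that makes at most $d$ wrong predictions on each labeling given by a function in $\mathcal F$.*

The next lemma collects elementary facts. Part (d) follows the argument of [HLL00, Theorem 40], and a bound of the same order is [DPR26, Theorem 6.1].

**Lemma 3**

*(a) $\mathrm{ALC}_m(\mathcal F,T)$ is nonincreasing in $m$ and is at least $1/2$.*

*(b) $\mathrm{ALC}_m(\mathcal F,T+T')\le \mathrm{ALC}_m(\mathcal F,T)+\mathrm{ALC}_m(\mathcal F,T')$.*

*(c) $\mathrm{SD}(\mathcal F,T)$ is nondecreasing in $T$.*

*(d) $\mathrm{SD}(\mathcal F,T)\le2\sqrt{dT}$.*

**Proof:** (a) A larger basket can imitate a smaller one. For the lower bound, present $T$ copies of an instance on which two functions differ. The probability $p$ that some copy is accepted is the same under both functions, and they cost at least $p$ and $1-p$ respectively.

(b) Empty the basket after $T$ apples and restart.

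(c) Run an algorithm for $T+1$ apples with an imaginary second copy of the first apple. Postpone all rejections to the end, and accept the real first apple when either copy is first accepted. This adds no mistakes.

(d) Let $n=\lfloor\sqrt{dT}\rfloor+1$. Accept $n-1$ apples drawn uniformly with replacement. Decide each remaining apple by appending it to this sample and using the rule of Lemma 2 at a uniformly random position of insertion, in place of the last position. A uniformly drawn apple is then mispredicted with probability at most $d/n$. The total is at most $n-1+Td/n\le2\sqrt{dT}$. □

By (b) and Fekete's lemma, the *long-run mistake rate* $\varepsilon_m(\mathcal F)=\lim_{T\to\infty}\mathrm{ALC}_m(\mathcal F,T)/T$ exists. By (b), (c) and (d), for $m\le T$,

$$\mathrm{ALC}_m(\mathcal F,T)\le\lceil T/m\rceil\,\mathrm{SD}(\mathcal F,m)\le4T\sqrt{d/m}.\tag{1}$$

We write $V[g;z]$ for the set of functions in $V$ that agree with $g$ on the tuple $z$. The symbol $\asymp$ means equality up to absolute constant factors. We have not tried to make the constants small.

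## 3 Transformations

We first turn a leave-one-out algorithm into a basket algorithm, and then go in the opposite direction. Theorem 10 combines the two.

### 3.1 From the Leave-One-Out Model to Baskets

Fix $n\ge10$ and an integer $r\ge m/n$ with $\Lambda_{n,r}(\mathcal F)<\infty$, and write $\Phi=\Lambda_{n,r}$. We use $\Phi$ as a potential on version spaces.

**Lemma 4** *For every nonempty $V\subseteq\mathcal F$ and every tuple $z$ of at most $n$ instances, there is a rule whose cost, for each $g\in V$, is at most*
$$n/200+\Phi(V)-\Phi(V[g;z]).$$

**Proof:** Take the rule that an optimal algorithm for $V$ uses when $z$ is its first round, and let $c$ be its cost under $g$. From the second round on, this is an algorithm for $V[g;z]$ that overspends by at most $\Phi(V)-c+n/200$. That quantity is therefore at least $\Phi(V[g;z])$. □

Fix one such rule for each $V$ and $z$. Given $V$ and a finite nonempty set $U$ of apples, call a pair $(x,y)\in U^n\times U^n$ *deceptive* if some $g\in V$ satisfies all of the following:

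- $g$ is 0 at every position of $x$;
- $g$ is 1 at $n/2$ or more positions of $y$;
- $\Phi(V[g;x,y])\ge\Phi(V)-n/200$.

So $x$ looks entirely bad and $y$ looks mostly good, yet learning both would hardly lower the potential. For $0\le j\le n$, let $q(x_1,\dots,x_j)$ be the probability that $(x,y)$ is deceptive when its other $2n-j$ entries are drawn independently and uniformly from $U$.

**Transformation *LOtoBA*.** The algorithm works in phases. At the start of a phase it fills the basket, as far as the remaining apples allow. Let $U$ be the contents of the basket, and let $V$ be the set of functions in $\mathcal F$ consistent with all labels seen so far. Both stay fixed during the phase, even as apples leave the basket. To *taste* an apple of $U$ is to accept it, or to recall its label if it has already been accepted.

- *Picking.* Start with $j=0$ and repeat the following while $j<n$. Call $z\in U$ *eligible* if
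$$q(x_1,\dots,x_j,z)\le\tfrac87\,q(x_1,\dots,x_j).$$
Taste the eligible apples in order of arrival until a bad one is found. If one is found, call it $x_{j+1}$ and increase $j$. If all of them are good, stop picking.
- *Sifting.* Draw $y\in U^n$ and $i\in\{1,\dots,n\}$ uniformly and independently, and taste $y_1,\dots,y_n$. For each $z\in U$, replace $y_i$ by $z$, and let $\xi(z)$ be the prediction at position $i$ of the rule of Lemma 4 for $V$ and this tuple. Reject every apple $z$ still in the basket with $\xi(z)=0$.

Computing $\xi(z)$ needs only the labels of the $y_l$ with $l\ne i$. Each phase removes at least one apple, so there are at most $T$ phases.

**Theorem 5** *Let $n\ge10$ and $r\ge m/n$. The algorithm produced by LOtoBA shows that*
$$\mathrm{ALC}_m(\mathcal F,T)\le24n\,(T/m+1+\ln m)+2425\,\Lambda_{n,r}(\mathcal F).\tag{2}$$
*Moreover,*
$$\mathrm{ALC}_m(\mathcal F,T)\le24nT/m+2425\,\Lambda_{n,r}(\mathcal F)+\mathrm{SD}(\mathcal F,m).\tag{3}$$

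The proof needs two lemmas. The first says that deceptive pairs are exponentially rare, and uses the symmetrization argument of [VC71]. The second follows a conditional probability through the picking step. A potential of a similar kind, the probability that a random tuple is shattered, appears in [GHMS23].

**Lemma 6** *A uniformly random pair in $U^n\times U^n$ is deceptive with probability at most $2^{-3n/10}$.*

**Proof:** Fix a tuple $z=(x,y)$ of length $2n$. Let $G\subseteq\{0,1\}^{2n}$ be the set of labelings of $z$ by functions $g\in V$ with $\Phi(V[g;z])\ge\Phi(V)-n/200$.

We claim that $G$ has VC-dimension at most $n/50$. Otherwise it shatters a subtuple $z'$ of length $\lfloor n/50\rfloor+1\le n$. Under a uniformly random labeling of $z'$, each prediction of the rule for $V$ and $z'$ is wrong with probability $1/2$. Some labeling therefore costs more than $n/100$. This labeling comes from a function $g$ as above, and $V[g;z']\supseteq V[g;z]$. So Lemma 4 bounds its cost by $n/200+n/200$, a contradiction.

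By Sauer's lemma [Sau72], with $H$ the binary entropy function,
$$|G|\le\sum_{l\le n/50}\binom{2n}{l}\le2^{2nH(1/100)}\le2^{n/5}.$$

Now exchange $x_l$ and $y_l$ independently with probability $1/2$ for each $l$. This does not change any set $V[g;z]$. The new pair is deceptive only if some labeling in $G$ is carried to one that is 0 on the first half and has at least $n/2$ ones on the second. For a given labeling, this requires at least $n/2$ indices $l$ at which the two labels differ, with the correct exchange decision at each. That has probability at most $2^{-n/2}$.

The exchanges preserve the uniform distribution on pairs, so a union bound over $G$ completes the proof. □

Consider one phase. Let $\rho$ be the fraction of $U$ that it removes. Let $V'$ be the version space at its end, and put $\delta=\Phi(V)-\Phi(V')\ge0$.

**Lemma 7** *Conditioned on everything before the phase, the expected number of mistakes in the phase is at most $3n+\mathbf E\delta$, and*
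$$\mathbf E\,(\rho+101\,\delta/n)\ge1/8.$$

**Proof:** Let FP and FN be the error counts of the rule for $V$ and $y$ under $f$. Since $V'\subseteq V[f;y]$, Lemma 4 gives
$$\mathrm{FP}+r\,\mathrm{FN}\le n/200+\delta.\tag{4}$$

The function $\xi$ does not depend on $y_i$, which is uniform on $U$, and $i$ is a uniform position. Hence the expected fraction of $U$ that is good with $\xi=0$ is $\mathbf E\,\mathrm{FN}/n$. Likewise, the expected fraction that is bad with $\xi=1$ is $\mathbf E\,\mathrm{FP}/n$.

Picking and sifting each accept at most $n$ bad apples. The expected number of good apples rejected is at most $(m/n)\,\mathbf E\,\mathrm{FN}\le r\,\mathbf E\,\mathrm{FN}$. With (4), this proves the first claim.

For the second claim, note that picking is deterministic given $f$, $U$ and $V$. It can end in two ways.

*Case 1 (all eligible apples are good).* The average of $q(x_1,\dots,x_j,z)$ over $z\in U$ is $q(x_1,\dots,x_j)$. By Markov's inequality, at least $1/8$ of $U$ is eligible. All these apples have been accepted, so $\rho\ge1/8$.

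*Case 2 (bad apples $x_1,\dots,x_n$ are found).* Since $(8/7)^5<2$ and $n\ge10$, Lemma 6 gives
$$q(x_1,\dots,x_n)\le(8/7)^n\,2^{-3n/10}\le2^{-n/10}\le1/2.$$
So with probability at least $1/2$, the sifting sample $y$ makes $(x,y)$ not deceptive.

If at least half of $y$ is good and $\delta\le n/200$, then $f$ itself shows that $(x,y)$ is deceptive, because $V'\subseteq V[f;x,y]$. Let $\mu$ be the fraction of $U$ that is bad. By Markov's inequality,
$$\tfrac12\le\mathbf{Pr}(\text{more than half of }y\text{ is bad})+\mathbf{Pr}(\delta>n/200)\le2\mu+200\,\mathbf E\delta/n.$$
Every bad apple with $\xi=0$ leaves the basket. Using (4),
$$\mathbf E\rho\ge\mu-\frac{\mathbf E\,\mathrm{FP}}n\ge\frac14-\frac1{200}-\frac{101\,\mathbf E\delta}n,$$
which suffices. □

**Proof of Theorem 5:** The values of $\delta$ telescope, so they sum to at most $\Phi(\mathcal F)$.

The values of $\rho$ sum to at most $T/m$ over the phases with $|U|=m$. The other phases come after the last apple has arrived. Removing $j$ of $u$ apples gives $\rho\le\frac1u+\dots+\frac1{u-j+1}$, so these phases contribute at most $1+\ln m$.

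Let $N$ be the number of phases. Whether a phase takes place is determined before it starts, so we may sum Lemma 7 over the phases. This gives
$$\mathbf EN\le8\,(T/m+1+\ln m)+808\,\Phi(\mathcal F)/n.$$
The expected number of mistakes is at most $3n\,\mathbf EN+\Phi(\mathcal F)$, which is (2).

For (3), stop as soon as the basket cannot be filled. Hand its contents to a self-directed algorithm that is arbitrarily close to optimal, and apply Lemma 3(c). □

### 3.2 From Baskets back to the Leave-One-Out Model

Following APtoST in [HLL00], we show the basket algorithm many copies of each instance and round a probability. The new feature is that the algorithm may keep the copies without deciding them. We treat this as a prediction of 1. Only a limited number of instances can be kept in this way, and the allowance in the definition of $\Lambda_{n,r}$ pays for them.

**Transformation *BAtoLO*.** Let $A$ be a basket algorithm of capacity $m$ for $T$ apples. The *block* of a round consists of $r$ copies of each of its positions. A block *ends* when $A$ is about to take an apple beyond it, or when $A$ finishes. To predict position $i$ of the current round, BAtoLO$(A,r)$ proceeds as follows.

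- It considers a run of $A$ on the blocks of all rounds so far, including the current one, answering acceptances with the labels it has been given.
- The run is halted when $A$ accepts a copy of position $i$ or when the current block ends. The label of position $i$ is therefore never needed.
- It predicts 0 if, with probability at least $1/2$, the block ends with no copy of position $i$ accepted and at least $r/2$ copies rejected. Otherwise it predicts 1.

Once the blocks contain more than $T$ apples, its predictions are arbitrary.

**Lemma 8** *On any $R$ rounds with at most $T/r$ instances in all, and for any $f\in\mathcal F$, the total cost of BAtoLO$(A,r)$ is at most $4\,\mathrm{AL}(A,\mathcal F,T)+4mR/r$.*

**Proof:** Extend the blocks arbitrarily to a sequence of length $T$, and run $A$ on it with hidden function $f$. Each run considered by the transformation has the same distribution as this one up to the moment it is halted.

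At a false negative position, $A$ rejects at least $r/4$ good copies in expectation. So $r\,\mathrm{FN}$ is at most four times the expected number of good apples rejected.

At a false positive position, with probability more than $1/2$, either $A$ accepts a bad copy or more than $r/2$ copies are in the basket when the block ends. The second alternative can hold for at most $2m/r$ positions of a round. So $\mathrm{FP}/2$ is at most $2mR/r$ plus the expected number of bad apples accepted. Adding the bounds on $r\,\mathrm{FN}$ and FP proves the lemma. □

To remove the limit on the number of rounds we make the algorithm conservative, as in [Lit88, HLL00]. Here this means forgetting the rounds that stay within the allowance.

**Lemma 9** *Let $m\le T$ and $M=\mathrm{ALC}_m(\mathcal F,T)$. If $1\le r\le T/(6400M)$ and $n=\lceil1600m/r\rceil$, then $\Lambda_{n,r}(\mathcal F)\le32000M$.*

**Proof:** By Lemma 3(a,b), there is an algorithm $A$ of capacity $m$ for $4000T$ apples with mistake bound $M'\le8000M$. Run BAtoLO$(A,r)$, but after each round delete that round from its history unless its cost exceeded $n/200$. The costs of the retained rounds are then exactly those of BAtoLO$(A,r)$ on these rounds alone.

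Let $K=\lfloor1600M'/n\rfloor+1$. Since $M\ge1/2$ we have $r\le T$, and so
$$Knr\le1600M'r+1600m+r\le2000T+1601T\le4000T.$$
Also $4m/r\le n/400$. By Lemma 8, for any $R\le K$ the first $R$ retained rounds cost at most $4M'+Rn/400$.

If $K$ rounds were retained, they would cost more than $Kn/200$. That would give $K<1600M'/n$, which is false. So fewer than $K$ rounds are ever retained, and together they overspend by at most $4M'$. The deleted rounds do not overspend at all. □

We can now show that the two transformations match. Put
$$Q_m(\mathcal F,T)=\min_{n\ge10}\Bigl\{\frac{nT}m+\Lambda_{n,\lceil m/n\rceil}(\mathcal F)\Bigr\}.$$

**Theorem 10** *For every class $\mathcal F$ and all $1\le m\le T$,*
$$\mathrm{ALC}_m(\mathcal F,T)\asymp\min\bigl\{\mathrm{ALC}(\mathcal F,T),\ Q_m(\mathcal F,T)+\mathrm{SD}(\mathcal F,m)\bigr\}.$$
*If also $T\ge m\ln m$, then*
$$\mathrm{ALC}_m(\mathcal F,T)\asymp\min\bigl\{\mathrm{ALC}(\mathcal F,T),\ Q_m(\mathcal F,T)\bigr\}.$$

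**Proof:** The upper bounds follow from Lemma 3(a) and Theorem 5.

For the lower bounds, let $M=\mathrm{ALC}_m(\mathcal F,T)$. By Lemma 3, $\mathrm{SD}(\mathcal F,m)\le \mathrm{SD}(\mathcal F,T)\le M$. It remains to show that one of $\mathrm{ALC}(\mathcal F,T)$ and $Q_m(\mathcal F,T)$ is $O(M)$.

Let $r=\lfloor T/(6400M)\rfloor$. If $r=0$, then $\mathrm{ALC}(\mathcal F,T)\le T\le6400M$. Otherwise $T/r\le12800M$. With $n=\lceil1600m/r\rceil$, Lemma 9 gives $\Lambda:=\Lambda_{n,r}(\mathcal F)=O(M)$.

*Case 1 ($n>100$).* Here $n\le3200m/r$ and $\lceil m/n\rceil\le r$. So $Q_m(\mathcal F,T)\le3200\,T/r+\Lambda=O(M)$.

*Case 2 ($n\le100$).* The allowance is at most $1/2$ per round. Run an optimal leave-one-out algorithm on single instances, deleting correctly predicted rounds from its history. This is a standard model algorithm. Each retained round costs at least 1, so its total cost $c$ satisfies $c\le\Lambda+c/2$. It therefore makes at most $2\Lambda$ false positive and $2\Lambda/r$ false negative mistakes. Lemma 1 gives
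$$\mathrm{ALC}(\mathcal F,T)\le2\Lambda+2\sqrt{2\Lambda T/r}=O(M).\qquad\square$$

The first term of the minimum is the one that [HLL00] express through the standard model. So for $T\ge m\ln m$, deterministic algorithms with full feedback account for the whole mistake bound.

Since $Q_m(\mathcal F,T)\ge T/m$, we also learn how large a basket must be before it can help.

**Corollary 11** *There is an absolute constant $c>0$ such that, for all $\mathcal F$ and $m\le T$,*
$$\mathrm{ALC}_m(\mathcal F,T)\ge c\min\{\mathrm{ALC}(\mathcal F,T),\,T/m\}.$$
*In particular, a basket of size at most $T/\mathrm{ALC}(\mathcal F,T)$ saves at most a constant factor.*

## 4 General bounds for apple tasting with a basket

A *$(k,b)$-test* consists of $k$ groups of $b$ instances. Its *outcomes* are the $(b+1)^k$ labelings with at most one 1 in each group. Define the depth $D_{k,b}(V)$ recursively:

- $D_{k,b}(V)\ge0$ if $V$ is nonempty;
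- $D_{k,b}(V)\ge h+1$ if there is a $(k,b)$-test such that, for every outcome, the functions in $V$ that give this outcome form a class of depth at least $h$.

The depth is the supremum of the values so obtained. Write $D_b=D_{1,b}$. Dropping an instance from each test shows that $D_b$ is nonincreasing in $b$. Define
$$s=\sup\{b:D_b(\mathcal F)\ge1\},\qquad\beta=\sup\{b:D_b(\mathcal F)=\infty\},$$
with $\beta=0$ if there is no such $b$. We call $\beta$ the *branching number*. Note that $\beta\le s$, and that $d=\infty$ makes every $D_{k,b}$ infinite.

Some of these quantities are known. $D_1$ is the Littlestone dimension, which equals the optimal mistake bound in the standard model [Lit88]. The number $s$ is the star number centered at the all-zero labeling [HY15, Han24], used for apple tasting in [DPR26]. Infinite trees of stars of growing size appear in work on universal active learning [HKMV24]. Our trees have a fixed star size and all-zero centers, and what matters is the size at which their depth becomes finite.

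We state the two main results of this section before proving them.

**Theorem 12** *There are absolute constants $c,C>0$ such that, for all $\mathcal F$ and $m$,*
$$c\min\Bigl\{\frac\beta m,\frac1{\sqrt m}\Bigr\}\le\varepsilon_m(\mathcal F)\le C\min\Bigl\{\frac\beta m,\sqrt{\frac dm}\Bigr\}.$$
*In particular, $\varepsilon_m(\mathcal F)\asymp\beta/m$ whenever $m\ge\beta^2$.*

**Theorem 13** *Every class $\mathcal F$ falls into exactly one of the following cases. In each case the stated order holds for all $1\le m\le T$, with constants depending only on $\mathcal F$.*

| Case | Condition | Order of $\mathrm{ALC}_m(\mathcal F,T)$ |
|---|---|---|
| 1 | $\beta=0,\ s<\infty$ | $1$ |
| 2 | $\beta=0,\ s=\infty$ | $\sqrt T$ |
| 3 | $0<\beta<\infty,\ s<\infty$ | $T/m+\mathrm{SD}(\mathcal F,m)$ |
| 4 | $0<\beta<\infty,\ s=\infty$ | $T/m+\sqrt T$ |
| 5 | $\beta=\infty,\ d<\infty$ | $T/\sqrt m$ |
| 6 | $d=\infty$ | $T$ |

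*In Case 3, $\mathrm{SD}(\mathcal F,m)=O(1+\ln m)$, so the order is $T/m$ when $T\ge m\ln m$.*

Examples of the six cases are finite classes, singletons on an infinite domain, thresholds, intervals, quadrants, and all functions on an infinite domain. For a class of finite VC-dimension, the smallest basket that achieves $O(\sqrt T)$ mistakes therefore has order $1$, $\sqrt T$ or $T$.

The proofs rest on one upper bound and one lower bound in the leave-one-out model.

**Lemma 14** *If $h=D_b(\mathcal F)$ is finite, then $\Lambda_{200b,\,r}(\mathcal F)\le200bhr$ for every $r$.*

**Proof:** Let $V$ be the version space at the start of a round. Let $V_i$ be the set of functions in $V$ that are 1 at position $i$ and agree with the given labels at the other positions. Predict 1 at position $i$ exactly when $V_i$ is nonempty and $D_b(V_i)=D_b(V)$.

Suppose that $i_0,\dots,i_b$ are distinct false positives in one round. Take the instances at $i_1,\dots,i_b$ as a test. The functions in $V_{i_0}$ give the all-zero outcome, and those in $V_{i_j}$ give the outcome with its 1 at $i_j$. All these classes have depth $D_b(V)$, so $D_b(V)\ge D_b(V)+1$, which is impossible. Each round thus has at most $b$ false positives, and the allowance covers them.

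At a false negative, $V_i$ is the version space for the next round, and its depth is smaller than that of $V$. So at most $h$ rounds contain false negatives, and each contains at most $200b$. □

**Lemma 15** *If $kb^2\le m\le T$ and $D_{k,b}(\mathcal F)\ge\lceil T/m\rceil$, then*
$$\mathrm{ALC}_m(\mathcal F,T)\ge\frac{kbT}{544\,m}.$$

**Proof:** Let $R=\lceil T/m\rceil$ and $r=\lceil16m/(kb)\rceil$. Then $r\ge b$, $4m/r\le kb/4$, and $Rkbr\le17mR\le34T$.

We first show that every rule for a $(k,b)$-test costs at least $kb/2$ on some outcome. Independently for each group, make it all zero with probability $1/2$, and otherwise give it one uniformly placed 1. Fix a position and the labels of the other groups. Consider the prediction at this position when the rest of its group is 0. A prediction of 1 costs 1 with probability $1/2$, and a prediction of 0 costs $r$ with probability $1/(2b)$. So each position has expected cost at least $1/2$, which proves the claim.

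Let $A$ be any algorithm of capacity $m$ for $34T$ apples. Present BAtoLO$(A,r)$ with $R$ successive tests given by the definition of depth, each time choosing an outcome that costs at least $kb/2$. Some $f\in\mathcal F$ gives all these outcomes. By Lemma 8,
$$Rkb/2\le4\,\mathrm{AL}(A,\mathcal F,34T)+Rkb/4.$$
Hence $\mathrm{ALC}_m(\mathcal F,34T)\ge kbT/(16m)$, and Lemma 3(b) completes the proof. □

Taking $m=T$ and $b=\lfloor\sqrt{T/k}\rfloor$, and then using Lemma 3(a), gives a special case that we will need twice. If $k\le T$ and $D_{k,b}(\mathcal F)\ge1$ for all $b$, then for every $m\le T$,
$$\mathrm{ALC}_m(\mathcal F,T)\ge\sqrt{kT}/1088.\tag{5}$$

**Proof of Theorem 12:** If $\beta=0$, the Littlestone dimension is finite. Lemma 1 then gives $O(\sqrt T)$ mistakes, so $\varepsilon_m=0$.

Let $\beta\ge1$. The lower bound is Lemma 15 with $k=1$ and $b=\min\{\beta,\lfloor\sqrt m\rfloor\}$. The upper bound $C\sqrt{d/m}$ is (1). If $\beta$ is finite, put $b=\beta+1\le2\beta$. Lemma 14 shows that $\Lambda_{200b,m}(\mathcal F)$ is finite, and (2) gives $\varepsilon_m\le4800\,b/m$. □

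**Proof of Theorem 13:** We begin with the lower bounds.

- Lemma 3 gives the lower bounds $1/2$ and $\mathrm{SD}(\mathcal F,m)$ for every class.
- If $s=\infty$, then (5) with $k=1$ gives $\Omega(\sqrt T)$.
- If $\beta>0$, then Lemma 15 with $k=b=1$ gives $\Omega(T/m)$.
- If $\beta=\infty$, then Lemma 15 with $k=1$, $b=\lfloor\sqrt m\rfloor$ gives $\Omega(T/\sqrt m)$.
- If $d=\infty$, then Lemma 15 with $k=m$, $b=1$ gives $\Omega(T)$.

We prove the upper bounds case by case.

*Case 1.* We use the Ramsey argument that relates the eluder dimension to stars and thresholds [LKFS22]. Accept an apple exactly when some consistent function is 1 on it, so that no good apple is rejected. If $K$ bad apples $x_1,\dots,x_K$ are accepted, there are $f_1,\dots,f_K\in\mathcal F$ with $f_i(x_i)=1$ and $f_i(x_j)=0$ for $j<i$. Color each pair $i<j$ by $f_i(x_j)$.

A set of $s+1$ indices whose pairs all have color 0 would, together with the hidden function, give $D_{s+1}\ge1$. On a set of $2^{D_1+1}$ indices whose pairs all have color 1, we would have $f_i(x_j)=1$ exactly when $i\le j$, and binary search would give depth $D_1+1$. Neither is possible, so Ramsey's theorem bounds $K$.

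*Case 2.* Apply Lemma 1 with $M_+=M_-=D_1$.

*Case 3.* With $b=s+1$ we have $D_b=0$, so Lemma 14 gives $\Lambda_{200b,m}(\mathcal F)=0$. Now (3) gives the stated order. Taking $T=m$ in (2) gives the logarithmic bound on $\mathrm{SD}$, which is also proved in [DPR26].

*Case 4.* Let $b=\beta+1$, and use only $m'=\min\{m,\lceil\sqrt T\rceil\}$ places in the basket. Lemma 14 gives $\Lambda_{200b,m'}(\mathcal F)=O(m')$. By (2), the mistake bound is $O(T/m'+m')=O(T/m+\sqrt T)$.

*Cases 5 and 6.* Use (1) and the trivial bound $T$. □

## 5 Applications

We now find bounds that are also tight in the size parameter of the class. We consider:

- $\mathrm{OR}_k$ and $\mathrm{AND}_k$, defined on $[0,1]^k$. Each $a\in[0,1)^k$ gives the disjunction, respectively the conjunction, of the $k$ conditions $x_i\le a_i$.
- $\mathrm{INT}_k$, the unions of at most $k$ closed intervals of the real line.
- $\mathrm{RECT}_k$ and $\mathrm{HALF}_k$, the axis-parallel rectangles and the halfspaces of $\mathbf R^k$.
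- $\mathrm{INSEG}_N$, the initial segments of $\{1,\dots,N\}$, for $N\ge2$.

**Theorem 16** *For all $1\le k\le m\le T$:*

1. $\mathrm{ALC}_m(\mathrm{OR}_k,T)\asymp kT/m$.
2. $\mathrm{ALC}_m(\mathrm{INT}_k,T)\asymp kT/m+\sqrt{kT}$.
3. *If $k\ge2$ and $\mathcal F$ is $\mathrm{AND}_k$, $\mathrm{RECT}_k$ or $\mathrm{HALF}_k$, then* $\mathrm{ALC}_m(\mathcal F,T)\asymp T\sqrt{k/m}$.
4. $\mathrm{ALC}_m(\mathrm{INSEG}_N,T)\asymp\min\{\mathrm{ALC}(\mathrm{INSEG}_N,T),\,T/m\}$.

**Proof:**

**1.** Fill the basket. For each coordinate $i$ in turn, accept the remaining apples in increasing order of $x_i$ until a bad one is found or none remain. Every apple left at the end has $x_i>a_i$ for all $i$, so it can be rejected. This makes at most $k\lceil T/m\rceil$ mistakes.

For the lower bound, suppose that $a$ may be anywhere in a box $\prod_i[l_i,l_i+w)$. Let the $i$th instance have coordinate $i$ equal to $l_i+w/2$ and all other coordinates equal to 1. Each labeling of these $k$ instances leaves a box of side $w/2$. Thus $D_{k,1}=\infty$, and Lemma 15 applies.

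**2.** The class contains the sets $\bigcup_i[2i,2i+a_i]$, so the same halving argument gives $D_{k,1}=\infty$. It also contains every set of at most $k$ points, so (5) applies. This proves the lower bound.

For the upper bound, use the following leave-one-out algorithm. Call an instance *known* if it occurs in an earlier round or at another position of the current round. If the instance to be predicted is known, copy its label. Otherwise predict 1 exactly when its nearest known neighbor on the left or on the right is good.

The good points seen through any round form at most $k$ runs, so a round has at most $2k$ false positives. A false negative is a new point that is the only point seen so far in its component of the hidden set. There are therefore at most $k$ false negatives in all. Hence $\Lambda_{400k,r}\le kr$.

Apply (3) with capacity $m'=\min\{m,\lceil\sqrt{kT}\rceil\}\ge k$ and weight $r=\lceil m'/k\rceil$. By Lemma 3(d) with $d=2k$, the resulting bound is $O(kT/m'+m')$, as required.

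**3.** Each class has VC-dimension at most $2k$, so (1) gives the upper bound. Let $k'=\lfloor k/2\rfloor$. We show that $D_{k',b}=\infty$ for every $b$. Lemma 15 with $b=\lfloor\sqrt{m/k'}\rfloor$ then gives the lower bound.

Split the coordinates into $k'$ pairs, ignoring any left over. Each group of a test will consist of instances that are zero outside one pair. Their labels will depend only on the two parameters of that pair, so it is enough to treat the plane.

For $\mathrm{AND}_2$, suppose that $a$ may be anywhere in a square $[l,l+w)\times[l',l'+w)$. Put $u=w/(b+1)$ and take the instances
$$p_j=\bigl(l+ju,\ l'+(b+1-j)u\bigr),\qquad j=1,\dots,b.$$
If $a$ lies in the half-open square of side $u$ with lower left corner $p_j$, then $p_j$ alone is good. If it lies in the one with corner $(l,l')$, none is good. Every outcome leaves a square, so the depth is infinite. The bound passes to $\mathrm{RECT}_k$, whose restriction to the cube contains $\mathrm{AND}_k$.

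For halfplanes $\{x:v\cdot x\ge1\}$, suppose that $v$ may be anywhere in an open disc with center $v_0\ne0$. Choose distinct unit vectors $u_1,\dots,u_b$ with $u_j\cdot v_0>0$. For $t$ slightly less than the radius, the caps of the disc given by $u_j\cdot(v-v_0)\ge t$ are disjoint. The instance $u_j/(t+u_j\cdot v_0)$ is good exactly when $v$ is in the $j$th cap. Each cap contains a disc with nonzero center, and so does the region outside the caps. The depth is again infinite.

**4.** The upper bound follows from Lemma 3(a) and the algorithm of Part 1 with $k=1$. The lower bound is Corollary 11. □

| $\mathcal F$ | No basket | Basket of size $m$ | Self-directed |
|---|---|---|---|
| $\mathrm{OR}_k$ | $T$ | $kT/m$ | $k$ |
| $\mathrm{INT}_k$ | $T$ | $kT/m+\sqrt{kT}$ | $\sqrt{kT}$ |
| $\mathrm{AND}_k$, $\mathrm{RECT}_k$, $\mathrm{HALF}_k$ ($k\ge2$) | $T$ | $T\sqrt{k/m}$ | $\sqrt{kT}$ |

**Table 1:** Optimal mistake bounds up to absolute constant factors, for $k\le m\le T$.

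## 6 Conclusion

A basket saves at most a constant factor until it can hold the apples that would otherwise pass between two mistakes. Beyond that size, its long-run value depends on whether the adversary can keep hiding one good point among arbitrarily many. If it cannot, the mistake rate is $O(1/m)$. If it can, the rate falls no faster than $1/\sqrt m$, and this already happens for the conjunction of two thresholds.

Our characterization leaves one term unresolved. When $T<m\ln m$, Theorem 10 and Case 3 of Theorem 13 include the self-directed cost of a single basketful, which we do not determine to within a constant factor in general. In addition, LOtoBA evaluates the potential $\Lambda_{n,r}$ and the probabilities $q$, so it need not be efficient even when a good leave-one-out algorithm is. An efficient picking step would be useful, as would an extension to noisy labels.
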